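\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osm}{\textup{\textsc{OSM}}}

\title{Welfare-Optimal Serial Dictatorships Need Many Rounds or Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{serial dictatorship}, $n$ agents take turns choosing their favorite among the remaining items. Caragiannis, Mehlhorn, and Rathi showed that an order of maximum social welfare can be found with polynomially many queries, each of which asks what one agent would choose, and at what value, after a given sequence of other agents. Their algorithm is highly sequential. How far can it be parallelized?

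We show that a randomized algorithm which finds an optimal order in $r\le n-4$ rounds needs at least $\frac12\lfloor (n-4)/r\rfloor!$ queries, while $2rn^4(n!)^{1/r}$ queries suffice deterministically when computation is free. With polynomially many queries, $\Omega(n\log\log n/\log n)$ rounds are therefore necessary and $n$ rounds are sufficient. For approximation we determine the trade-off up to absolute constants. For every $r\geq 1$ and every budget of $q\ge n^3$ queries, the best ratio that a randomized $r$-round algorithm can guarantee for its expected welfare is
\[
\Theta\Bigl(1+\frac1r\Bigl(\frac{n}{\log q}\Bigr)^{1/(r+2)}\Bigr).
\]
The lower bounds use only the values $0$ and $1$. The upper bounds hold for arbitrary non-negative values, with ties.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study one-sided matching, where $n$ items are to be assigned to $n$ agents, under the \emph{serial dictatorship} mechanism. The agents act in some order, called an \emph{action sequence}, and each takes her favorite available item. Caragiannis and Rathi~\cite{CR23} proved that some action sequence always produces a maximum-weight matching, and asked how to find one through queries. A query specifies an agent and a sequence of agents who act before her. It returns the item she picks and her value for it. Caragiannis, Mehlhorn, and Rathi~\cite{CMR25} showed that $O(n^5)$ such queries suffice.

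These queries cannot address an agent--item pair directly. For example, take three agents and items $a,b,c$. Agent~1 wants only $a$, and settles for $c$ if $a$ is gone. Agent~2 wants $a$, or failing that $b$. Agent~3 wants $b$, or failing that $c$. Only the sequence $(1,2,3)$ satisfies everyone, and it is also the only one in which agent~3 discloses that she wants $c$. To ask the right question about agent~3, it helps to have learned about agents~1 and~2 already.

The algorithm of~\cite{CMR25} learns in this manner. It tries a sequence, corrects its estimate of the preferences, and tries again, for $O(n^4)$ iterations. When the agents are people, each iteration means going back to them and waiting for their replies. One would much prefer to send out a few large batches of queries.

\begin{mdframed}
How many \emph{rounds} of action sequence queries are needed to find a welfare-optimal action sequence, and how much welfare can be guaranteed with fewer rounds?
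\end{mdframed}

\paragraph{Our Results and Techniques:}
Our first result (Theorem~\ref{thm:exact}) concerns exact optimization. Let $Q(n,r)$ be the number of queries that a randomized $r$-round algorithm needs to find a welfare-optimal action sequence with probability $2/3$. For $n\ge r+4$, we prove that
\[
\tfrac12\left\lfloor \tfrac{n-4}{r}\right\rfloor!\;\le\; Q(n,r)\;\le\; 2rn^4\,(n!)^{1/r}.
\]
For $r=n^{o(1)}$ this gives $Q(n,r)=(n!)^{(1+o(1))/r}$. It also shows that no algorithm with polynomially many queries can use $o(n\log\log n/\log n)$ rounds, whereas $n$ rounds and $2n^6$ queries are enough. The lower bound hides a chain of displacements that must be discovered from its beginning. The upper bound is deterministic and learns the outcome of \emph{every} action sequence. It uses unbounded computation, which the model permits.

Our second result (Theorem~\ref{thm:approx}) concerns approximation. For all $r\ge1$ and $q\ge n^3$, the optimal approximation ratio of randomized algorithms with $r$ rounds and $q$ queries is
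\[
\Theta\Bigl(1+\frac1r\Bigl(\frac{n}{\log q}\Bigr)^{1/(r+2)}\Bigr),
\]
with constants independent of $n$, $r$, and $q$. In particular, with $n^c$ queries for a constant $c\ge3$, the best non-adaptive ratio is $\Theta((n/\log n)^{1/3})$, and a constant ratio becomes attainable at $(1+o(1))\log n/\log\log n$ rounds. Even $2^{n^{0.99}}$ queries save at most a constant factor in the number of rounds needed for a constant ratio.

The lower bound hides a small set of valuable agents inside nested sets of decoys, who consume the items that would expose them. The matching algorithm (Algorithm~\ref{alg:approx}) runs random sequences and multiplies the sampling weight of each agent by the length of time for which she could still have picked a valuable item.

Both lower bounds hold even if a query reveals the picks and values of all agents in the queried sequence. They hold for $0/1$ values, and also for instances without ties (Observation~\ref{obs:distinct}).

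\paragraph{Further Related Work:}
The closest works are~\cite{CR23,CMR25}, neither of which studies rounds. We know of no earlier lower bound on rounds in their model. The paper~\cite{CR23} gives a $2$-approximation for matchings and a query lower bound for general monotone valuations. That bound hides an ordering, which a query guesses with inverse factorial probability. Its instances are not matching instances. Our exact lower bound combines the same estimate with pointer chasing~\cite{NW93}.

Rounds have been studied for bipartite matching with \emph{demand queries}~\cite{DNO14,Nis21}. With $O(n)$ such queries per round and $r\le\log n$ rounds, Mehra, Mukhopadhyay, and Shah~\cite{MMS26} place the randomized ratio between $\Omega(n^{1/(2r)}/r)$ and $O(n^{1/(r+1)}/r)$. They gain the factor $1/r$ by applying the inequality of arithmetic and geometric means across rounds, a device that we also use. Their results do not transfer to our model. A demand query can test any edge, so a single round of $n^2$ demand queries reveals the whole graph. Here, an item can be removed only by finding an agent who takes it.

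Hidden layers that are exposed one per round, and algorithms that inspect all prefixes of a random sequence, come from parallel search~\cite{KUW88} and adaptive submodular maximization~\cite{BS18,BRS19}. Our exact algorithm is an $\varepsilon$-net argument~\cite{HW87} in the style of Clarkson~\cite{Cla95} and of Kane et al.~\cite{KLMZ17}. We handle weights by nested thresholds, as do Crouch and Stubbs~\cite{CS14}. Counting the optimal edges that a random prefix can destroy is familiar from analyses of random serial dictatorship~\cite{BCK11,FFZ14}.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CMR25}. An instance of \osm\ (\emph{Optimal Sequence for Matchings}) has $n\ge2$ agents and $n$ items, each indexed by $[n]=\{1,\dots,n\}$. Agent $i$ has a value $w(i,j)\ge0$ for item $j$, which is the \emph{weight} of the edge $(i,j)$. She also has a strict ranking of the items, along which her values do not increase.

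An \emph{action subsequence} is a list of distinct agents, and an \emph{action sequence} lists all of them. In the \emph{execution} of a subsequence $S$, each agent in turn picks her highest-ranked available item. For $i\notin S$, let $\mu_i(S)$ be the item that $i$ picks when she acts right after $S$, and let $v_i(S)=w(i,\mu_i(S))$. The \emph{social welfare} $\SW(\pi)$ of an action sequence $\pi$ is the total value of its picks. We write $\OPT=\max_\pi\SW(\pi)$, and call $\pi$ \emph{welfare-optimal} if it attains this maximum.

The query $\mathsf{Query}(i,S)$ returns $\mu_i(S)$ and $v_i(S)$. We say that it \emph{reveals} the edge $(i,\mu_i(S))$. An \emph{$r$-round algorithm} submits its queries in at most $r$ batches, each of which may depend on the answers to earlier batches. It then outputs an action sequence, which need not have been queried. A budget of $q$ queries bounds the total over all rounds, on every instance and for every choice of random bits. As in~\cite{CR23,CMR25}, computation is free.

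The quantity $Q(n,r)$ is the least budget with which an $r$-round algorithm can output a welfare-optimal sequence with probability at least $2/3$ on every instance. An algorithm has \emph{approximation ratio} $\rho$ if its output satisfies $\E[\SW(\pi)]\ge\OPT/\rho$ on every instance. We write $\rho(n,r,q)$ for the infimum of the ratios of $r$-round algorithms with budget $q$. We use the convention $0^0=1$.

Both lower bounds rely on the following standard round-by-round argument.

\begin{lemma}\label{lem:rounds}
Consider a random \osm\ instance together with random variables $\xi_1,\dots,\xi_r$, which we call secrets. Suppose that for every $t\in[r]$ and every subsequence $S$ there is an event $B_t(S)$, determined by $\xi_1,\dots,\xi_t$, such that
\begin{enumerate}
\item[(a)] $\Pr[B_t(S)\mid \xi_1,\dots,\xi_{t-1}]\le\varepsilon$, and
\item[(b)] outside $B_t(S)$, all picks and values in the execution of $S$ are determined by $\xi_1,\dots,\xi_t$.
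\end{enumerate}
Then, for every deterministic $r$-round algorithm with budget $q$, there is an action sequence $\hat\pi$ that depends only on $\xi_1,\dots,\xi_r$ and equals the output with probability at least $1-q\varepsilon$. This holds even if queries reveal entire executions.
\end{lemma}

\begin{proof}
Identify $\mathsf{Query}(i,S)$ with the subsequence that consists of $S$ followed by $i$. Abort the algorithm in the first round $t$ in which it submits a subsequence $S$ for which $B_t(S)$ occurs. By (b) and induction, $\xi_1,\dots,\xi_{t-1}$ determine whether round $t$ is reached, and which queries it contains. Let $q_t$ be their number, with $q_t=0$ if the round is not reached. By (a), the probability of aborting in round $t$ is at most $\varepsilon\,\E[q_t]$. These bounds sum to at most $q\varepsilon$. Let $\hat\pi$ be the output if there is no abort, and a fixed sequence otherwise.
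\end{proof}

\section{Intuition}\label{sec:intuition}

For exact optimization, stretch the example of the introduction into a chain of $n$ agents with a hidden order. Every agent but the first has her own favorite item, and shows her second choice only when her predecessor takes that item. The predecessor does so only if she has been displaced herself. To see $k$ links beyond the known part of the chain, a query must list $k$ unknown agents in the correct order. It succeeds with probability at most $1/k!$, and finishing in $r$ rounds requires $k\approx n/r$.

This is close to the worst that can happen. Executing a few well-chosen sequences reveals enough comparisons to predict the outcomes of most other sequences. With about $\gamma n^3$ executions per round, the number of unpredictable sequences falls by a factor $\gamma$. So $\gamma=(n!)^{1/r}$ is enough.

The chain obstructs only one unit of welfare. For a large loss, we hide the valuable agents inside nested classes $C_1\supset C_2\supset\cdots$, each about $\beta$ times smaller than the previous one. The members of $C_t$ behave identically until a \emph{gate} of about $\log q$ items is exhausted. An algorithm that does not know $C_t$ cannot exhaust this gate before the other agents have consumed everything behind it. It therefore learns one class per round and, by the end, can collect only the $r$ gates. The innermost class has about $\beta\log q$ agents, so the ratio is about $\beta/r$. We need $r$ nesting steps for the rounds and one more for the output, so $n\approx\beta^{r+2}\log q$.

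The algorithm works against this picture. Suppose that all values are $0$ or $1$, that an optimal matching has $N$ edges of value $1$, and that we let randomly drawn agents act. Each step destroys at most two optimal edges. Hence a typical agent of the optimal matching can still obtain value $1$ for $\Omega(N)$ steps. For a randomly drawn agent, the expected number of such steps equals the expected welfare of the run. If the run yields little welfare, multiplying each sampling weight by this survival time moves the distribution sharply towards the agents of the optimal matching.

\section{Finding an Optimal Action Sequence in Few Rounds}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] If $n\ge r+4$, then $Q(n,r)\ge\frac12\lfloor (n-4)/r\rfloor!$, even for instances with values in $\{0,1\}$.
\item[(ii)] There is a deterministic $r$-round algorithm that learns the picks and values of every action sequence with at most $2rn^4(n!)^{1/r}$ queries. In particular, $Q(n,r)\le 2rn^4(n!)^{1/r}$.
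\end{enumerate}
\end{theorem}

\paragraph{The hard instances:}
Let $(\sigma_1,\dots,\sigma_{n-1})$ be a uniformly random ordering of $[n-1]$, and put $\sigma_0=\sigma_n=n$. Agent $\sigma_0$ ranks item $\sigma_1$ first, with value $1$. For $1\le t\le n-1$, agent $\sigma_t$ ranks item $\sigma_t$ first and item $\sigma_{t+1}$ second, both with value $1$. All other values are $0$. Every agent ranks her zero-valued items by decreasing index, so item $n$ comes first whenever it is among them.

The \emph{depth} of a subsequence $S$ is the largest $d\le n-1$ such that agents $\sigma_0,\dots,\sigma_d$ all appear in $S$ in this relative order. The depth is $-1$ if agent $\sigma_0$ does not appear.

\begin{lemma}\label{lem:chain}
The execution of a subsequence $S$ of depth $d$ is as follows.
\begin{itemize}
\item For $0\le t<d$, agent $\sigma_t$ picks item $\sigma_{t+1}$.
\item If $d\ge0$, agent $\sigma_d$ picks item $\sigma_{d+1}$, unless $d\le n-2$ and agent $\sigma_{d+1}$ precedes her in $S$. In that case she picks item $n$, at value $0$.
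\item Every other agent $i$ of $S$ picks item $i$.
\end{itemize}
\end{lemma}

\begin{proof}
If $0\le d\le n-2$, then agent $\sigma_{d+1}$ either precedes $\sigma_d$ or is absent, by the maximality of $d$. Hence the listed items are distinct. Moreover, every item that an agent ranks above her listed item is listed for an earlier agent of $S$. Indeed, for $1\le t\le d$, item $\sigma_t$ is listed for agent $\sigma_{t-1}$, and in the exceptional case item $\sigma_{d+1}$ is listed for agent $\sigma_{d+1}$. The lemma follows by induction along $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
By Lemma~\ref{lem:chain}, the sequence $(\sigma_0,\dots,\sigma_{n-1})$ has welfare $n$, and every other action sequence has welfare $n-1$.

Put $k=\lfloor (n-4)/r\rfloor$ and $\xi_t=(\sigma_{(t-1)k+1},\dots,\sigma_{tk})$. Let $B_t(S)$ be the event that the agents of $\xi_t$ all appear in $S$ in this order. Given the earlier secrets and the set of agents in $\xi_t$, their order is uniform. So $B_t(S)$ has conditional probability at most $1/k!$. Outside $B_t(S)$, the depth of $S$ is less than $tk$, and Lemma~\ref{lem:chain} describes the execution in terms of $\sigma_1,\dots,\sigma_{tk}$ alone. Thus Lemma~\ref{lem:rounds} applies with $\varepsilon=1/k!$.

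The secrets leave the order of at least three agents uniformly random, so $\hat\pi$ is optimal with probability at most $1/6$. A deterministic algorithm therefore succeeds with probability at most $1/6+q/k!$. By averaging over random bits, every randomized algorithm succeeds with at most this probability on some instance. Success probability $2/3$ forces $q\ge k!/2$.
\end{proof}

\paragraph{Learning all outcomes:}
An action sequence can be executed in one round, with one query for each position. The algorithm keeps a \emph{record} of all triples $(i,j,j')$ such that agent $i$ has been seen to pick item $j$ while item $j'$ was available. We include the case $j'=j$.

Say that a set $F\subseteq[n]^3$ \emph{explains} an action sequence $\pi$ if there is an ordering $j_1,\dots,j_n$ of the items with $(\pi(t),j_t,j_{t'})\in F$ for all $t\le t'$. The record explains every sequence that has been executed. Conversely, if the record explains $\pi$, then induction on $t$ shows that agent $\pi(t)$ picks $j_t$, and her value for this item has been seen.

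\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Put $\gamma=(n!)^{1/r}$. At the start of a round, let $U$ be the set of action sequences that the record does not explain, and suppose that $U\ne\emptyset$. For $F\subseteq[n]^3$, let $U_F$ be the set of members of $U$ that $F$ does not explain. Call $F$ \emph{poor} if $|U_F|\ge|U|/\gamma$.

A sample of $\lceil\gamma n^3\rceil$ independent uniform members of $U$ misses $U_F$, for a given poor $F$, with probability at most $e^{-n^3}$. There are only $2^{n^3}$ sets $F$. Hence some set $R\subseteq U$ of size at most $\lceil\gamma n^3\rceil$ meets $U_F$ for every poor $F$. The algorithm finds such an $R$ by exhaustive search, which needs no queries, and executes all its members.

The new record explains all of $R$, so it is not poor. It also contains the old record. Hence fewer than $|U|/\gamma$ sequences remain unexplained. After $r$ rounds, fewer than $n!/\gamma^r=1$ remain. Each round uses at most $n\lceil\gamma n^3\rceil\le2n^4\gamma$ queries.
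\end{proof}

\begin{corollary}\label{cor:exact}
If $r=n^{o(1)}$, then $Q(n,r)=(n!)^{(1+o(1))/r}$. Finding a welfare-optimal action sequence with polynomially many queries requires $\Omega(n\log\log n/\log n)$ rounds, and can be done with $n$ rounds and $2n^6$ queries.
\end{corollary}

\begin{proof}
For $r=n^{o(1)}$, both bounds have natural logarithm $(1+o(1))\,n\ln n/r$. If $k=\lfloor(n-4)/r\rfloor$ satisfies $k!\le n^{O(1)}$, then $k=O(\log n/\log\log n)$, and $r>(n-4)/(k+1)$. Finally, $(n!)^{1/n}\le n$.
\end{proof}

\section{Approximating the Optimal Welfare in Few Rounds}\label{sec:approx}

We state the main result of this section now and complete its proof at the end.

\begin{theorem}\label{thm:approx}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, $r\ge1$, and $q\ge n^3$,
\[
c\left(1+\frac1r\Bigl(\frac n{\ln q}\Bigr)^{\frac1{r+2}}\right)\;\le\;\rho(n,r,q)\;\le\; C\left(1+\frac1r\Bigl(\frac n{\ln q}\Bigr)^{\frac1{r+2}}\right).
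\]
The lower bound holds even for instances with values in $\{0,1\}$.
\end{theorem}

\paragraph{The hard instances:}
Put
\[
m=\lceil\log_2(qn)\rceil,\qquad \beta=\Bigl\lfloor\tfrac1{12}(n/m)^{1/(r+2)}\Bigr\rfloor .
\]
We will show that $\rho(n,r,q)\ge\beta/(3r)$. This is trivial if $\beta<r$, so assume $\beta\ge r$. Let $D=12\beta$, $K=m\beta$, and $h=K+rm$. Then $h\le2K$ and $n\ge KD^{r+1}$.

Let $C_0=[n]$. For $t=1,\dots,r+1$, let $C_t$ be a uniformly random subset of $C_{t-1}$ of size $KD^{r+1-t}$. Thus $|C_t|\le|C_{t-1}|/D$ and $|C_{r+1}|=K$. The \emph{level} of an agent is the largest $\ell\le r$ such that she belongs to $C_\ell$.

Partition the items, in a fixed way, into \emph{gates} $Z_1,\dots,Z_r$ of size $m$ each, a set $P$ of $K$ \emph{prizes}, and a set $J$ of $n-h$ \emph{junk} items. An agent of level $\ell$ ranks these blocks in the order
\[
Z_1,\ Z_2,\ \dots,\ Z_\ell,\quad P,\quad Z_r,\ Z_{r-1},\ \dots,\ Z_{\ell+1},\quad J,
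\]
and ranks the items within each block by index. She has value $1$ for the items of $Z_1\cup\dots\cup Z_\ell$. The agents of $C_{r+1}$ also have value $1$ for the prizes. All other values are $0$.

If the agents of $C_{r+1}$ act first, each of them obtains value $1$. Hence $\OPT\ge K$. In every execution, the first $h$ agents take non-junk items, and all later agents take junk items in index order, at value $0$.

\begin{lemma}\label{lem:gate}
Let $t\in[r]$. If at most $m$ of the first $h$ agents of a subsequence $S$ belong to $C_t$, then all picks and values in the execution of $S$ are determined by $C_1,\dots,C_t$.
\end{lemma}

\begin{proof}
Only the first $h$ positions need attention. The ranking and values of an agent outside $C_t$ are determined by $C_1,\dots,C_t$. So consider an agent $i\in C_t$ in one of these positions. We claim that some item of $Z_1\cup\dots\cup Z_t$ is available on her turn. She then takes the first such item, at value $1$, whatever her level is.

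Suppose that all these items are gone. Fewer than $m$ members of $C_t$ have acted, so some item of $Z_t$ was taken by an agent of level less than $t$. That agent ranks $P,Z_r,\dots,Z_{t+1}$ above $Z_t$, so these blocks are gone as well. But then all $h$ non-junk items have been taken by fewer than $h$ agents, a contradiction.
\end{proof}

\begin{lemma}\label{lem:lower}
On some instance of this family, any given $r$-round algorithm with budget $q$ has expected welfare at most $3rm$. Consequently, $\rho(n,r,q)\ge\beta/(3r)$.
\end{lemma}

\begin{proof}
By averaging, it suffices to bound the expected welfare of a deterministic algorithm on the random instance. Take $\xi_t=C_t$. Let $B_t(S)$ be the event that at least $m$ of the first $h$ agents of $S$ belong to $C_t$. Given $C_1,\dots,C_{t-1}$, any $m$ fixed agents all belong to $C_t$ with probability at most $D^{-m}$. So $B_t(S)$ has conditional probability at most
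\[
\binom hm D^{-m}\le\Bigl(\frac{eh}{mD}\Bigr)^m\le\Bigl(\frac e6\Bigr)^m\le2^{-m}\le\frac1{qn}.
\]
By Lemmas~\ref{lem:rounds} and~\ref{lem:gate}, the output equals a sequence $\hat\pi$ that depends only on $C_1,\dots,C_r$, except with probability $1/n$.

The gates contribute at most $rm$ to the welfare of $\hat\pi$. The prizes contribute at most the number of members of $C_{r+1}$ among its first $h$ agents. This number has expectation at most $h/D\le m/6$. No sequence has welfare above $n$, so the expected welfare of the algorithm is at most $rm+m/6+1\le 3rm$. Since $\OPT\ge m\beta$ on every instance, the ratio is at least $\beta/(3r)$.
\end{proof}

\begin{observation}\label{obs:distinct}
Both lower bounds also hold when each agent has pairwise distinct values. Add $(n-j)/(2n^2)$ to the value of each agent's $j$th-ranked item. This changes no pick, and adds less than $1/2$ to the welfare of any sequence. In Lemmas~\ref{lem:chain} and~\ref{lem:gate}, the secrets that determine a pick also determine its position in the agent's ranking. So the proofs still apply: the optimal sequence of Section~\ref{sec:exact} remains unique, and $rm+m/6+3/2\le3rm$.
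\end{observation}

\paragraph{Overview of our algorithm:}
We now turn to arbitrary instances. The first round will reveal $W=\max_i v_i(\emptyset)$, the largest edge weight. We assume $W>0$, since otherwise every sequence is optimal. The algorithm treats the thresholds
\[
\tau_s=2^{-s}W,\qquad s=0,\dots,L,\qquad L=\lceil\log_2(2n)\rceil,
\]
in parallel. An edge is \emph{$s$-heavy} if its weight is at least $\tau_s$. Agent $i$ is \emph{$s$-alive} after a subsequence $R$ if $i\notin R$ and $v_i(R)\ge\tau_s$. The set of $s$-alive agents can only shrink as $R$ is extended.

A \emph{run} consists of a subsequence $S$, called its \emph{base}, and a list of agents $a_1,a_2,\dots$, in which repetitions are allowed. Starting from $R_0=S$, step $t$ forms $R_t$ by appending $a_t$ to $R_{t-1}$. The step does nothing if $a_t$ has already acted. It is an \emph{$s$-success} if $a_t$ is $s$-alive after $R_{t-1}$. To \emph{probe} a run is to ask $\mathsf{Query}(i,R)$ for every prefix $R$ of its final subsequence, including the prefixes of the base, and for every $i\notin R$. This takes one round and at most $n^2$ queries.

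Algorithm~\ref{alg:approx} has three phases.
\begin{itemize}
\item Phase~1 spends up to half of the budget on uniformly random runs. For each threshold, it selects a set $A_s$ of candidates. This set is small unless some run has many successes (Lemma~\ref{lem:filter}).
\item Phase~2 reweights the candidates by their survival times. Agents who succeed are appended to a base $S_s$. This lets us add up the successes of different rounds (Lemma~\ref{lem:revealed}).
\item Phase~3 makes no queries. It builds one sequence from the revealed edges (Lemma~\ref{lem:first}) and another by sampling from the final weights (Lemma~\ref{lem:second}).
\end{itemize}
For a weight vector $y$ and a set $B$ of agents, write $y(B)=\sum_{i\in B}y(i)$. To \emph{draw from $y$} is to choose agent $i$ with probability $y(i)/y([n])$, independently of all other draws. If $y=0$, nothing is drawn. In Phase~2 the base is then still probed, and the increment $\Lambda$ is taken to be $0$.

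\begin{algorithm}[t]
\caption{An $r$-round approximation algorithm for \osm}\label{alg:approx}
\textbf{Input:} Query access to an $n$-agent \osm\ instance, a number of rounds $r$, and a budget $q$

\textbf{Output:} An action sequence
\begin{algorithmic}[1]
\STATE $k\leftarrow r-1$; \ $\alpha\leftarrow$ the least positive integer with $\alpha^{r+2}k^k\ge n/\ln q$;\\
\textit{Phase 1 (round 1): Selecting candidates}
\STATE Probe $\lfloor q/(2n^2)\rfloor$ independent runs with empty base, each with $\alpha(n+1)$ independent uniformly random agents;
\FOR{$s\leftarrow0$ to $L$}
\STATE $g_s\leftarrow 1+{}$the largest number of $s$-successes in any of these runs;
\STATE $A_s\leftarrow$ the set of agents $s$-alive after step $\alpha g_s$, in a run where this set is smallest;
\STATE $y_s\leftarrow$ the indicator vector of $A_s$; \ $S_s\leftarrow\emptyset$; \ $\Gamma_s\leftarrow0$;
\ENDFOR\\
\textit{Phase 2 (rounds $2,\dots,r$): Reweighting by survival time}
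\FOR{each of the $k$ remaining rounds, and for all $s$ in parallel}
\STATE Probe a run with base $S_s$ and $n$ agents drawn from $y_s$;
\STATE $T(i)\leftarrow|\{t\in\{0,\dots,n-1\}: i\text{ is $s$-alive after }R_t\}|$ for every agent $i$;
\STATE $\Lambda\leftarrow\sum_i y_s(i)T(i)/y_s([n])$; \ $\Gamma_s\leftarrow\Gamma_s+\Lambda$;
\STATE $y_s(i)\leftarrow y_s(i)T(i)$ for every agent $i$;
\STATE Append to $S_s$ the agents of the $s$-successes of this run;
\ENDFOR\\
\textit{Phase 3 (no queries): Choosing the output}
\STATE $M\leftarrow$ the greedy matching of the revealed edges, scanned by non-increasing weight;
\STATE $\pi_1\leftarrow$ the agents of $M$ in the order of their edges, each kept independently with probability $1/2$;
\STATE For all $s$: $\nu_s\leftarrow$ the maximum size of a matching of revealed $s$-heavy edges; \ $G_s\leftarrow2\nu_s+\lfloor\Gamma_s\rfloor$;
\STATE $\pi_2\leftarrow$ blocks $0,\dots,L$ in this order, where block $s$ consists of $\alpha G_s$ draws from $y_s$, skipping agents who already appear in $\pi_2$;
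\STATE Complete $\pi_1$ and $\pi_2$ by appending their missing agents;
\RETURN $\pi_1$ or $\pi_2$, with probability $1/2$ each;
\end{algorithmic}
\end{algorithm}

For the analysis, fix a maximum-weight perfect matching $M^*$. Let $O_s$ be the set of agents whose edges in $M^*$ are $s$-heavy, and put $N_s=|O_s|$. Edges lighter than $\tau_L$ contribute at most $W/2\le w(M^*)/2$ to its weight. Every other edge has weight in $[\tau_s,2\tau_s)$ for some $s$. Therefore
\begin{equation}\label{eq:opt}
\OPT\le w(M^*)\le4\sum_s\tau_sN_s .
\end{equation}
A subsequence $R$ \emph{hits} an agent $i\in O_s$ if $i\in R$ or if item $M^*(i)$ is picked in the execution of $R$. We will use two facts repeatedly. An agent of $O_s$ who is not hit is $s$-alive. Each agent who acts hits at most two further members of $O_s$.

Unless a round is specified, $y_s$, $S_s$, and $\Gamma_s$ denote final values. The \emph{transcript} $\mathcal T$ consists of all random choices and answers in Phases~1 and~2.

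\begin{lemma}\label{lem:filter}
The set $A_s$ contains all but at most $2\alpha g_s$ agents of $O_s$. If $n$ exceeds an absolute constant and $q\ge n^3$, then with probability at least $1/2$,
\begin{equation}\label{eq:filter}
|A_s|\le\frac{6n\,g_s}{\alpha\ln q}\qquad\text{for all } s.
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $\alpha g_s$ steps hit at most $2\alpha g_s$ agents.

For the second, fix $s$ and $g\in[n+1]$, and put $p=6g/(\alpha\ln q)$. Call a run \emph{good} if it has at least $g$ $s$-successes, or if at most $pn$ agents are $s$-alive after step $\alpha g$. We show that a run is good with probability at least $q^{-1/6}$. This is clear if $p\ge1$.

Otherwise, divide the first $\alpha g$ steps into $g$ groups of $\alpha$ consecutive steps. A group \emph{fails} if more than $pn$ agents are $s$-alive before each of its steps and yet none of these steps is an $s$-success. Conditional on any earlier history, a group fails with probability at most $(1-p)^\alpha\le1/(1+p\alpha)$. If no group fails, the run is good. So it is good with probability at least
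\[
\Bigl(1+\frac1{p\alpha}\Bigr)^{-g}\ge e^{-g/(p\alpha)}=q^{-1/6}.
\]

For $n\ge6$, there are at least $q^{1/3}/3$ runs. The probability that none is good is at most $\exp(-q^{1/6}/3)\le\exp(-\sqrt n/3)$. For large $n$, a union bound shows that, with probability at least $1/2$, there is a good run for each of the $(L+1)(n+1)$ pairs $(s,g)$. Now take $g=g_s$. No run has $g_s$ $s$-successes, so the good run has at most $pn$ $s$-alive agents after step $\alpha g_s$. This is~\eqref{eq:filter}.
\end{proof}

The next lemma charges the quantities maintained by the algorithm to matchings that it has actually seen.

\begin{lemma}\label{lem:revealed}
For every $s$, each of $g_s$, $|S_s|$, and $\Gamma_s$ is at most $G_s$. Moreover, $\E[G_s]\le4\,\E[\nu_s]$.
\end{lemma}

\begin{proof}
An edge of weight $W$ is revealed in the first round, so $\nu_s\ge1$. This gives $\Gamma_s\le G_s$. The $s$-successes of one run form a matching of revealed $s$-heavy edges, so $g_s\le\nu_s+1\le G_s$.

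We next show that $|S_s|\le2\nu_s$. For $2\le j\le r$, let $Y_j$ be the set of agents appended in round $j$, and let $X_j$ be the set of items they pick in the execution of $S_s$. Each $a\in Y_j$ picked an item $z(a)$ in the run of round $j$, along a revealed $s$-heavy edge. These items are distinct and lie outside $X_2\cup\dots\cup X_{j-1}$.

Let $j<r$. The picks of $Y_j$ in $S_s$ are revealed when the base is probed in round $j+1$. If $z(a)\notin X_j$, then $z(a)$ is available on the turn of $a$ in $S_s$, so her pick there is $s$-heavy. We thus have two matchings of revealed $s$-heavy edges between $Y_j$ and $X_j$. One consists of the edges $(a,z(a))$ with $z(a)\in X_j$. The other consists of the picks in $S_s$ of the remaining agents of $Y_j$. One of the two has at least $|Y_j|/2$ edges.

Take the larger one for each $j<r$, and add the edges $(a,z(a))$ for $a\in Y_r$. The union is a matching with at least $|S_s|/2$ edges. Hence $|S_s|\le2\nu_s\le G_s$.

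Finally, in a run of Phase~2, the conditional probability that step $t$ is an $s$-success is the fraction of the current weight held by the agents who are $s$-alive after $R_{t-1}$. These fractions sum to $\Lambda$. It follows that $\E[\Gamma_s]=\E[|S_s|]\le2\,\E[\nu_s]$, which proves the last claim.
\end{proof}

We now show that reweighting favors every large set of optimal agents that the base has not hit.

\begin{lemma}\label{lem:weights}
For every $s$, we have $y_s([n])\le|A_s|\,\Gamma_s^k/k^k$. If $B\subseteq O_s\cap A_s$ is a set of $b\ge1$ agents, none of whom is hit by $S_s$, then $y_s(B)\ge b\,(b/6)^k$.
\end{lemma}

\begin{proof}
Both claims are immediate for $k=0$, so let $k\ge1$. Each round of Phase~2 multiplies the total weight by that round's $\Lambda$. These $k$ numbers sum to $\Gamma_s$. The first claim follows from the inequality of arithmetic and geometric means.

For the second claim, consider any round of Phase~2. Its base is a prefix of the final $S_s$, so it hits no member of $B$. At most $2t$ members of $B$ are hit after $t$ steps. Hence the $j$th smallest of the numbers $T(i)$, $i\in B$, is at least $j/2$, and
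\[
\prod_{i\in B}T(i)\ge\frac{b!}{2^b}\ge\Bigl(\frac b6\Bigr)^b.
\]
In particular, the weights stay positive on $B$. They start at $1$, so after $k$ rounds their geometric mean is at least $(b/6)^k$. Their arithmetic mean is no smaller.
\end{proof}

It remains to analyze the two candidate outputs. The first must cope with the fact that an agent may prefer another item to the one she has in $M$.

\begin{lemma}\label{lem:first}
$\E[\SW(\pi_1)\mid\mathcal T]\ge\frac1{16}\sum_s\tau_s\nu_s$.
\end{lemma}

\begin{proof}
Let $i_1,i_2,\dots$ be the agents of $M$, in the order of their edges. Fix $s$. The $s$-heavy edges of $M$ belong to the first $u$ of these agents, for some $u$. They form a maximal matching among the revealed $s$-heavy edges, so $u\ge\nu_s/2$.

Let $F_t$ be the event that item $M(i_t)$ is picked by a kept agent among $i_1,\dots,i_{t-1}$. Each kept agent takes one item, so $\sum_{t\le u}\Pr[F_t]\le u/2$. The event $F_t$ is independent of whether $i_t$ is kept. If $t\le u$, agent $i_t$ is kept, and $F_t$ does not occur, then she obtains value at least $\tau_s$. The expected number of agents who obtain at least $\tau_s$ is therefore at least $\frac12(u-u/2)\ge\nu_s/8$.

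Every value $v\ge0$ satisfies $v\ge\frac12\sum_{s:\,\tau_s\le v}\tau_s$. Summing over agents completes the proof.
\end{proof}

\begin{lemma}\label{lem:second}
For every transcript that satisfies~\eqref{eq:filter},
\[
\sum_s\tau_sN_s\le24\,\alpha\sum_s\tau_sG_s+12\,\alpha\,\E[\SW(\pi_2)\mid\mathcal T].
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal T$. Let $H_s=\alpha(G_0+\dots+G_s)$, which bounds the number of draws up to the end of block $s$. Let $x_s$ be the expected number of $s$-successes in block $s$. We claim that
\begin{equation}\label{eq:block}
N_s\le12H_s+12\,\alpha x_s.
\end{equation}
We may assume $N_s\ge12H_s$. Consider any draw of block $s$, and condition on all earlier draws. Let $B$ be the set of agents in $O_s\cap A_s$ that are hit neither by $S_s$ nor by the part of $\pi_2$ built so far. By Lemmas~\ref{lem:filter} and~\ref{lem:revealed},
\[
|B|\ge N_s-2\alpha g_s-2|S_s|-2H_s\ge N_s-6H_s\ge N_s/2\ge6\alpha G_s .
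\]
Lemmas~\ref{lem:revealed} and~\ref{lem:weights}, together with~\eqref{eq:filter}, now give
\[
y_s(B)\ge\frac{N_s}2(\alpha G_s)^k>0
\qquad\text{and}\qquad
y_s([n])\le\frac{6nG_s}{\alpha\ln q}\cdot\frac{G_s^k}{k^k}.
\]
Every member of $B$ is $s$-alive, so the draw is an $s$-success with probability at least $y_s(B)/y_s([n])$. The block has $\alpha G_s$ draws, and hence
\[
x_s\ge\frac{N_s\,\alpha^{k+2}k^k\ln q}{12n}\ge\frac{N_s}{12\alpha}.
\]
The last step uses $k+3=r+2$ and the choice of $\alpha$. This proves~\eqref{eq:block}.

Multiply~\eqref{eq:block} by $\tau_s$ and sum over $s$. Since the thresholds halve, $\sum_s\tau_sH_s\le2\alpha\sum_s\tau_sG_s$. Since different successes belong to different agents, $\sum_s\tau_sx_s\le\E[\SW(\pi_2)\mid\mathcal T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Write $\theta=(n/\ln q)^{1/(r+2)}$.

\emph{Lower bound.} Since $q\ge n^3\ge8$, we have $m\le3\ln q$, and so $\beta\ge\theta/24-1$. Lemma~\ref{lem:lower} gives $\rho(n,r,q)\ge\theta/(72r)-1/3$. Averaging this with $\rho(n,r,q)\ge1$ proves the lower bound.

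\emph{Upper bound.} Letting a uniformly random agent act first has ratio at most $n$. We may therefore assume that $n$ exceeds any given absolute constant. We may also assume $r\le\lceil\log_2n\rceil$, because the claimed bound is already a constant at that value and extra rounds need not be used. Phase~1 makes at most $q/2$ queries. Phase~2 makes at most $(L+1)rn^2=O(n^2\log^2n)$ queries, which is at most $q/2$ for large $n$.

By Lemma~\ref{lem:filter}, the bound of Lemma~\ref{lem:second} holds with probability at least $1/2$. Its right-hand side is always non-negative, and its left-hand side is not random. Taking expectations and using~\eqref{eq:opt} and Lemmas~\ref{lem:revealed} and~\ref{lem:first}, we obtain
\begin{align*}
\frac{\OPT}8\le\frac12\sum_s\tau_sN_s
&\le96\,\alpha\sum_s\tau_s\E[\nu_s]+12\,\alpha\,\E[\SW(\pi_2)]\\
&\le1536\,\alpha\bigl(\E[\SW(\pi_1)]+\E[\SW(\pi_2)]\bigr).
\end{align*}
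So Algorithm~\ref{alg:approx} has ratio $O(\alpha)$. Finally, $r^{r+2}/(r-1)^{r-1}\le er^3\le3^{r+2}$, and hence $k^k\ge(r/3)^{r+2}$. This gives $\alpha\le1+3\theta/r$.
\end{proof}

\begin{corollary}\label{cor:constant}
With polynomially many queries, every constant approximation ratio requires at least $(1-o(1))\ln n/\ln\ln n$ rounds. Some absolute constant ratio is attained with $n^3$ queries and $(1+o(1))\ln n/\ln\ln n$ rounds. For every fixed $\delta\in(0,1)$, a constant ratio requires $\Omega(\log n/\log\log n)$ rounds even with $2^{n^{1-\delta}}$ queries.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:approx}, for $q\ge n^3$ the ratio is bounded exactly when $(r+2)\ln(C'r)\ge\ln n-\ln\ln q$ for some constant $C'$. Solving for $r$ gives each statement, since a smaller budget cannot improve the ratio.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conc}

The polynomial query bound of~\cite{CMR25} can be attained with $n$ rounds, at the price of a larger polynomial, but not with $o(n\log\log n/\log n)$ rounds. For randomized approximation with at least $n^3$ queries, we have determined the trade-off between rounds, queries, and welfare up to constant factors.

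Three questions remain. First, our bounds on the number of rounds for exact optimization with polynomially many queries differ by a factor of $\log n/\log\log n$, and we do not know which is closer to the truth. Second, our exact algorithm searches exponentially large sets. Can $O(n)$ rounds be achieved in polynomial time? Third, Theorem~\ref{thm:approx} does not resolve ratios close to $1$. How many rounds does a $(1+\varepsilon)$-approximation need, as a function of $n$ and $\varepsilon$?

\end{document}
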